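# Implicit Geometry of Next-token Prediction, Reproved: From Two Inequalities to the Max-margin Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Behnia, Vakilian and Thrampoulidis (2024) describe the logits learned by next-token prediction (NTP) with unconstrained features as the regularization $\lambda$ vanishes. One component converges to the log-odds of the observed tokens. The other diverges in the direction of a nuclear-norm max-margin solution. We give a short proof based on two elementary inequalities. The first says that every predicted probability is within $O(\lambda)$ of its label. The second bounds the norm of the logits by the max-margin value times $\log(1/\lambda)$, plus a constant. Together they give the finite component, the growth rate, and convergence to the set of max-margin solutions. We also show that this set can contain a segment, so the existence of a single limiting direction, which the theorem asserts, needs a further argument. We supply one using Khovanskii's finiteness theorem.

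## 1 Introduction

A language model trained by NTP fits, for each context in its corpus, the empirical distribution of the token that follows. Most entries of these distributions are zero, whereas a softmax is strictly positive. The loss therefore has no minimizer, and the logits must diverge as the fit improves.

Zhao et al. (2024) determine how they diverge when context embeddings are free variables and the embedding dimension is at least the vocabulary size. Their description of word and context embeddings rests on this theorem. Its proof passes to a norm-constrained problem, introduces an auxiliary in-support loss, and establishes a sequence of lemmas. It ends with a two-case contradiction that compares exponentially small excess losses. This note asks:

> *Can the limit be read directly from the optimality of the regularized logits?*

It can, if the logits are divided by $\log(1/\lambda)$ rather than by their own norm.

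### 1.1 Methodology

Let $L_\lambda$ be the regularized logit matrix, and put $t=\log(1/\lambda)$. We use its optimality twice.

First, we perturb a single entry. This shows that all predicted probabilities are correct up to $O(\lambda)$. Taking logarithms, $L_\lambda/t$ satisfies the max-margin constraints in the limit.

Second, we compare $L_\lambda$ with one explicit matrix. This shows that the norm of $L_\lambda/t$ is, in the limit, at most the max-margin value.

Every cluster point of $L_\lambda/t$ is thus feasible and optimal. No lower bound on the excess loss is needed beyond its nonnegativity.

### 1.2 Summary of findings

**(C1) A short proof.** Appendix A.1 proves that the loss tends to the entropy, the finite component converges, the norm diverges, and the direction approaches the max-margin set. This covers what the original argument establishes, and it uses only calculus, Gibbs' inequality and compactness.

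**(C2) Rates.** The same lines show that the finite component converges at rate $O(\lambda)$, and that the diverging component has scale $\log(1/\lambda)$.

**(C3) A single limit.** The original theorem asserts convergence to one max-margin solution. Its proof rules out staying away from all solutions at once, which gives convergence to the solution set. We show that this set need not be a point, and we prove the stronger assertion in Appendix A.2. Only this step uses a result beyond textbook analysis.

## 2 Related work

Three lines of work bear on the proof.

First, the formulation and the theorem are due to Thrampoulidis (2024) and Zhao et al. (2024). The former treats fixed context embeddings with the Euclidean norm. The latter adapts its contradiction argument to the nuclear norm. Both compare the minimizer with a log-odds matrix plus a multiple of a max-margin matrix, and we take this comparison point from them. Later work builds on the theorem (Zhao and Thrampoulidis, 2025), but we know of no other proof for sparse soft labels.

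Second, for one-hot labels, the cluster-point approach to margin maximization goes back to Rosset et al. (2003); see also Wei et al. (2019) and Ji et al. (2020). Thrampoulidis et al. (2022) extend it to the nuclear norm in a setting where they prove the max-margin solution unique. The scale $\log(1/\lambda)$ appears in Evron et al. (2023) for the exponential loss with a Euclidean penalty. Our first inequality is an entrywise consequence of the usual first-order condition, which is familiar in the neural-collapse literature, as is the centering argument of Appendix A.2 (Zhu et al., 2021; Thrampoulidis et al., 2022). What we add is that this one inequality supplies both the equality and the inequality constraints of the NTP margin problem.

Finally, the use of finiteness theorems to exclude oscillation is an established idea. Graña Drummond and Peterzil (2002) apply it to central paths in semidefinite programming, and Ji and Telgarsky (2020) to gradient flow. We follow this idea, using the theorem of Khovanskii (1980).

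## 3 Formulation

**Notations.** A matrix $L\in\mathbb R^{V\times m}$ has entries $L[v,j]$ and columns $\ell_j$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The softmax is $\mathbb S_v(\ell)=e^{\ell_v}/\sum_{v'}e^{\ell_{v'}}$. Constants in $O(\cdot)$ depend only on the data.

### 3.1 NTP with sparse soft labels

There are $V$ tokens and $m$ distinct contexts. Context $j$ has frequency $\hat\pi_j>0$, with $\sum_j\hat\pi_j=1$. Its next-token distribution is $\hat p_j$, with support $\mathcal S_j\subseteq[V]$. As in Zhao et al. (2024), the labels are sparse: $\mathcal S_j\ne[V]$ for at least one $j$. The cross-entropy and the entropy are

$$
\mathrm{CE}(L)=-\sum_{j}\hat\pi_j\sum_{z\in\mathcal S_j}\hat p_{j,z}\log\mathbb S_z(\ell_j),
\qquad
\mathcal H=-\sum_{j}\hat\pi_j\sum_{z\in\mathcal S_j}\hat p_{j,z}\log\hat p_{j,z}.
\tag{1}
$$

The function $\mathrm{CE}$ is smooth and convex. By Gibbs' inequality, $\mathrm{CE}\ge\mathcal H\ge0$.

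### 3.2 The regularization path in logit space

Ridge-regularized training of $d$-dimensional word and context embeddings corresponds to a nuclear-norm penalty on logits of rank at most $d$. The theorem concerns this logit problem for $d\ge V$, where the rank constraint is vacuous:

$$
L_\lambda\in\arg\min_{L\in\mathbb R^{V\times m}}\ \mathrm{CE}(L)+\lambda\|L\|_* .
\tag{2}
$$

For $\lambda>0$ the objective is continuous and coercive, so a minimizer exists. Throughout, $L_\lambda$ denotes any minimizer and $t=\log(1/\lambda)$.

## 4 Analysis of the regularization path

The proofs are in Appendix A.

### 4.1 NTP-SVM logits

**Definition 1** (Zhao et al., 2024). The NTP-SVM problem is to minimize $\|L\|_*$ subject to

$$
L[z,j]-L[z',j]=0,\qquad L[z,j]-L[v,j]\ge1
\qquad(j\in[m],\ z,z'\in\mathcal S_j,\ v\notin\mathcal S_j).
\tag{3}
$$

We write $\mathcal M$ for its set of minimizers and $\mu$ for its optimal value.

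The feasible set is closed, contains the $0/1$ indicator matrix of the supports, and excludes $0$. Hence $\mathcal M\ne\emptyset$ and $\mu>0$.

### 4.2 Limit of the logits

**Theorem 1.** *As $\lambda\to0$, the following hold.*

*(i) The distance from $L_\lambda/t$ to $\mathcal M$ tends to zero. Consequently $\|L_\lambda\|_*/t\to\mu$, $\|L_\lambda\|\to\infty$, and the distance from $L_\lambda/\|L_\lambda\|_*$ to $\mathcal M/\mu$ tends to zero.*

*(ii) There is a single $L^{\rm mm}\in\mathcal M$ with $L_\lambda/t\to L^{\rm mm}$. Consequently*

$$
\Big\|\frac{L_\lambda}{\|L_\lambda\|_*}-\frac{L^{\rm mm}}{\|L^{\rm mm}\|_*}\Big\|\longrightarrow0 .
$$

To describe the finite component, let $\mathcal F$ be the space of matrices whose $j$-th column is supported in $\mathcal S_j$ and sums to zero, for every $j$. The orthogonal projection onto $\mathcal F$ is zero off the supports, and

$$
\mathcal P_{\mathcal F}(L)[z,j]=\frac1{|\mathcal S_j|}\sum_{z'\in\mathcal S_j}\big(L[z,j]-L[z',j]\big)\qquad(z\in\mathcal S_j).
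\tag{4}
$$

Define $L^0[z,j]=\log\hat p_{j,z}$ for $z\in\mathcal S_j$, and $L^0[v,j]=0$ otherwise. Put $L^{\rm in}=\mathcal P_{\mathcal F}(L^0)$. The projection (4) preserves in-support differences and depends only on them. So $L^{\rm in}$ is the unique element of $\mathcal F$ whose in-support differences are the log-odds $\log(\hat p_{j,z}/\hat p_{j,z'})$.

**Theorem 2.** *As $\lambda\to0$, we have $\mathrm{CE}(L_\lambda)=\mathcal H+O(\lambda)$ and $\mathcal P_{\mathcal F}(L_\lambda)=L^{\rm in}+O(\lambda)$.*

These statements contain Theorems 1 and 2 of Zhao et al. (2024). Their Theorem 3, the norm-constrained form, follows.

**Corollary 1.** *Let $\widehat L_B$ minimize $\mathrm{CE}$ subject to $\|L\|_*\le B$. As $B\to\infty$,*

$$
\mathrm{CE}(\widehat L_B)\to\mathcal H,\qquad
\mathcal P_{\mathcal F}(\widehat L_B)\to L^{\rm in},\qquad
\|\widehat L_B\|\to\infty,\qquad
\frac{\widehat L_B}{\|\widehat L_B\|_*}\to\frac{L^{\rm mm}}{\|L^{\rm mm}\|_*}.
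$$

### 4.3 On the solution set of NTP-SVM

When $\mathcal M$ is a single point, part (ii) of Theorem 1 is the same as part (i). The next proposition shows that this does not always happen. It explains why Appendix A.2 is needed, and no other proof uses it.

**Proposition 1.** *Let $V=6$ and $m=16$. Suppose the supports $\{1\},\{2\},\{3\},\{4\}$ occur once each, and $\{1,2,5\},\{1,2,6\}$ occur six times each. Then $\mu=6+\sqrt6$, and $\mathcal M$ contains a nontrivial segment.*

## 5 Concluding remarks: Limitations and future work

Theorem 1(i) and Theorem 2 use no special property of the nuclear norm. For any other norm, the proof in Appendix A.1 applies with a constant factor on the right of (5). Three limitations remain.

First, we perturb the entries of $L$ one at a time, which a rank constraint can forbid. The argument does not address small embedding dimensions.

Second, the proof of Theorem 1(ii) does not identify the selected point of $\mathcal M$. The set $\mathcal M$ depends only on the supports, but we do not know whether the selected point does.

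Third, as in the original theorem, the results concern global minimizers of the regularized problem. They make no claim about gradient descent.

## A Proofs

### A.1 Proof of Theorems 1(i) and 2

Take $0<\lambda<1$, so that $t>0$.

**Step 1: perturb one entry.** Let $q_j$ be the softmax of the $j$-th column of $L_\lambda$. At $L_\lambda$, the partial derivative of $\mathrm{CE}$ in the entry $(v,j)$ is $\hat\pi_j(q_{j,v}-\hat p_{j,v})$. Adding $\varepsilon$ to that entry changes the nuclear norm by at most $|\varepsilon|$. Since $L_\lambda$ is a minimizer,

$$
\hat\pi_j\,|q_{j,v}-\hat p_{j,v}|\le\lambda\qquad\text{for all }v,j .
\tag{5}
$$

Hence $\log q_{j,z}=\log\hat p_{j,z}+O(\lambda)$ for $z\in\mathcal S_j$, and $\log q_{j,v}\le-t-\log\hat\pi_j$ for $v\notin\mathcal S_j$. Within a column, differences of logits equal differences of log-probabilities. So for $z,z'\in\mathcal S_j$ and $v\notin\mathcal S_j$,

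$$
L_\lambda[z,j]-L_\lambda[z',j]=\log\frac{\hat p_{j,z}}{\hat p_{j,z'}}+O(\lambda),
\qquad
L_\lambda[z,j]-L_\lambda[v,j]\ge t-O(1).
\tag{6}
$$

Substituting the estimate for $\log q_{j,z}$ into (1), and the first part of (6) into (4), proves Theorem 2.

**Step 2: compare with one matrix.** Fix $M\in\mathcal M$, and let $c_j$ be the common value of its $j$-th column on $\mathcal S_j$. Subtract $tc_j$ from the $j$-th column of $L^0+tM$, which does not change its softmax. By (3), the resulting entries equal $\log\hat p_{j,z}$ on $\mathcal S_j$ and are at most $-t$ elsewhere. Their exponentials sum to at most $1+V\lambda$, so

$$
\mathrm{CE}(L^0+tM)\le\mathcal H+\log(1+V\lambda)\le\mathcal H+V\lambda .
$$

By $\mathrm{CE}\ge\mathcal H$ and the optimality of $L_\lambda$,

$$
\mathcal H+\lambda\|L_\lambda\|_*\le\mathrm{CE}(L_\lambda)+\lambda\|L_\lambda\|_*
\le\mathcal H+V\lambda+\lambda\big(\|L^0\|_*+t\mu\big).
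$$

Therefore

$$
\|L_\lambda\|_*\le t\mu+V+\|L^0\|_* .
\tag{7}
$$

**Step 3: divide by $t$.** By (7), $L_\lambda/t$ stays bounded as $\lambda\to0$, and each cluster point has nuclear norm at most $\mu$. By (6), each cluster point satisfies (3). All cluster points therefore lie in $\mathcal M$, and so the distance from $L_\lambda/t$ to $\mathcal M$ tends to zero. The remaining claims of Theorem 1(i) follow because every element of $\mathcal M$ has nuclear norm $\mu>0$. $\qquad\blacksquare$

### A.2 Proof of Theorem 1(ii)

By Step 3, it remains to show that no entry of $L_\lambda/t$ oscillates. We use the following result.

> **Khovanskii's theorem** (Khovanskii, 1980; see Marker, 1996). *Let $P_1,\dots,P_k$ be real polynomials in $2n$ variables. The set of $x\in\mathbb R^n$ satisfying $P_i(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})=0$ for all $i$ has finitely many connected components.*

We also use two standard facts (Recht et al., 2010). The spectral norm is dual to the nuclear norm, so the subgradients of $\|\cdot\|_*$ at $L$ are the matrices $A$ with $\|A\|_2\le1$ and $\langle A,L\rangle=\|L\|_*$. Also, $\|L\|_*$ is the minimum of $\frac12(\|W\|^2+\|H\|^2)$ over factorizations $L=WH$ with $W\in\mathbb R^{V\times V}$.

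**The minimizer of (2) is unique.** Let $J=I-\frac1V\mathbf 1\mathbf 1^\top$, so that $\mathrm{CE}(JL)=\mathrm{CE}(L)$. If $L=\sum_i\sigma_ia_ib_i^\top$ is a compact singular value decomposition, then

$$
\|JL\|_*\le\sum_i\sigma_i\|Ja_i\|<\|L\|_*\qquad\text{unless }JL=L.
$$

So every minimizer has columns summing to zero. On such matrices $\mathrm{CE}$ is strictly convex: the second derivative of log-sum-exp along a vector is the variance of that vector under the softmax, which is positive unless the vector is constant. Uniqueness follows.

**No entry oscillates.** Fix an entry $(v,j)$ and a real number $c$. Consider these equations in the real unknowns $t,r$ and the matrices $L,A,H\in\mathbb R^{V\times m}$ and $W,C\in\mathbb R^{V\times V}$:

$$
\begin{gathered}
A=-e^t\,\nabla\mathrm{CE}(L),\qquad L[v,j]=ct+r^2,\\
AA^\top+CC^\top=I,\qquad L=WH,\qquad 2\langle A,L\rangle=\|W\|^2+\|H\|^2 .
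\end{gathered}
\tag{8}
$$

The equation $AA^\top+CC^\top=I$ has a solution $C$ exactly when $\|A\|_2\le1$. In that case, every factorization $L=WH$ satisfies

$$
\langle A,L\rangle\le\|L\|_*\le\tfrac12(\|W\|^2+\|H\|^2),
$$

and some factorization makes the second inequality an equality. Thus the second line of (8) is solvable in $C,W,H$ exactly when $A$ is a subgradient of the nuclear norm at $L$. Together with the first equation, this is the necessary and sufficient optimality condition for (2) at $\lambda=e^{-t}$. By uniqueness, the projection of the solution set of (8) onto the $t$-axis is

$$
T=\{t\in\mathbb R:\ L_{e^{-t}}[v,j]\ge ct\}.
$$

After the positive softmax denominators are cleared, (8) is polynomial in the unknowns and their exponentials. By Khovanskii's theorem, $T$ is a finite union of intervals and points. So either all large $t$ lie in $T$, or none do.

It follows that no $c$ lies strictly between the lower and upper limits of the bounded function $L_{e^{-t}}[v,j]/t$ as $t\to\infty$. Every entry of $L_\lambda/t$ therefore converges, and the limit lies in $\mathcal M$ by Step 3. $\qquad\blacksquare$

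### A.3 Proof of Corollary 1

For $B>0$, the point $0$ is strictly feasible. By convex Lagrange duality, there is $\lambda\ge0$ such that $\widehat L_B$ minimizes $\mathrm{CE}+\lambda\|\cdot\|_*$ and $\lambda(\|\widehat L_B\|_*-B)=0$. If $\lambda=0$, then (5) forces $q_{j,v}=0$ for some $v\notin\mathcal S_j$, which is impossible. Hence $\widehat L_B=L_\lambda$ with $\lambda>0$, and $\|\widehat L_B\|_*=B$.

Comparing with $L=0$ gives $\lambda B\le\mathrm{CE}(0)=\log V$. So $\lambda\to0$ as $B\to\infty$, and Theorems 1 and 2 apply. $\qquad\blacksquare$

### A.4 Proof of Proposition 1

Let $e_1,\dots,e_6$ be the standard basis, and take the mutually orthogonal vectors

$$
x=e_1-e_2,\quad y=e_3-e_4,\quad s=e_5-e_6,\quad u=(1,1,-1,-1,0,0)^\top,\quad w=(1,1,1,1,-2,-2)^\top .
$$

For $\theta\in[-1,1]$, define $M_\theta$ and a dual certificate $A$ column by column.

| Support | Copies | Column of $M_\theta$ | Column of $A$ |
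|---|---|---|---|
| $\{1\}$ | 1 | $(u+x+\theta y)/2$ | $x/2+(w+u)/8$ |
| $\{2\}$ | 1 | $(u-x-\theta y)/2$ | $-x/2+(w+u)/8$ |
| $\{3\}$ | 1 | $(-u+y+\theta x)/2$ | $y/2+(w-u)/8$ |
| $\{4\}$ | 1 | $(-u-y-\theta x)/2$ | $-y/2+(w-u)/8$ |
| $\{1,2,5\}$ | 6 | $(u+s)/2$ | $u/8+s/\sqrt{24}$ |
| $\{1,2,6\}$ | 6 | $(u-s)/2$ | $u/8-s/\sqrt{24}$ |

**The norm of $M_\theta$.** The first column of $M_\theta$ is $(1,0,\frac{\theta-1}2,\frac{-\theta-1}2,0,0)^\top$, and the next three are permutations of it. The remaining columns equal $\frac12$ on their supports and $-\frac12$ elsewhere. So $M_\theta$ satisfies (3). Moreover,

$$
M_\theta M_\theta^\top=4uu^\top+3ss^\top+\tfrac12(x+\theta y)(x+\theta y)^\top+\tfrac12(y+\theta x)(y+\theta x)^\top .
$$

This matrix has eigenvalues $16$, $6$ and $(1\pm\theta)^2$ on $u$, $s$ and $x\pm y$, and it vanishes on their orthogonal complement. Hence $\|M_\theta\|_*=6+\sqrt6$ for every $\theta\in[-1,1]$.

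**A matching lower bound.** We have

$$
AA^\top=\tfrac12(xx^\top+yy^\top+ss^\top)+\tfrac14uu^\top+\tfrac1{16}ww^\top .
$$

Its nonzero eigenvalues are $1,1,1,1,\frac34$, so $\|A\|_2=1$. Each column of $A$ sums to zero and is nonpositive off its support. The off-support entries sum to $-\frac34$ in each of the first four columns, and to $-\frac14-\frac1{\sqrt{24}}$ in each of the other twelve.

Let $L$ satisfy (3), and let $c_j$ be its common value on $\mathcal S_j$. Then

$$
\|L\|_*\ge\langle A,L\rangle=\sum_j\sum_{v\notin\mathcal S_j}|A[v,j]|\,\big(c_j-L[v,j]\big)
\ge4\cdot\tfrac34+12\Big(\tfrac14+\tfrac1{\sqrt{24}}\Big)=6+\sqrt6 .
$$

Thus $\mu=6+\sqrt6$, and $M_\theta\in\mathcal M$ for every $\theta\in[-1,1]$. $\qquad\blacksquare$
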